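# When correlated noise makes trees optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical optimization suggests that noise-canceling networks approach trees when their inputs are strongly correlated. We determine when this is true for linearized oscillators on square grids, with a concave budget $\sum_e B_e^\alpha$, $0<\alpha<1$, and inputs that are white in time with a Gaussian spatial covariance of range $\sigma$. Letting the grid size diverge before $\sigma$, we prove that trees asymptotically attain the minimal phase variance if and only if $\alpha\le 1/3$. For $\alpha<1/3$, the loop density of every global optimum is at most a negative power of $\sigma$. For $\alpha>1/3$, every tree misses the optimum by a fixed factor. In this regime, of the order of one loop per correlation area is necessary and sufficient to meet a small fixed tolerance, whereas exact optima have at least $\sigma^{2\theta-o(1)}$ loops per correlation area, with $\theta=(3\alpha-1)/(1+\alpha)$.

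---

Whether a supply network should contain loops depends on the loads it carries. Steady loads and economies of scale select trees [1,2], while fluctuating loads can select reticulate patterns like those of leaves [3,4]. Analytical work has clarified how individual loops appear [5,6] and has produced cyclic optima for several commodities [7,8]. Recent computations on complete graphs find a size-dependent boundary between trees and meshes [9]. Much less is known rigorously about global optima of large spatial networks.

Ronellenfitsch, Dunkel and Wilczek [10] proposed a design rule for this setting: increasing the correlations of the inputs makes optimal noise-canceling networks (NCNs) sparser and more hierarchical. Adaptive models of venation behave similarly [11]. The explanation offered in Ref. [10] is that strongly correlated noise acts like a few steady loads, so that the optimum should be nearly a tree. In an extended system, the noise looks like a single steady load on every scale below the correlation length. This raises the question of whether loops then become dispensable.

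Here, we show for large square grids and temporally white noise that the answer changes at the cost exponent $\alpha=1/3$. Up to this value, trees become asymptotically optimal. Above it, loops remain necessary however long the correlation length is, and exact optima contain a diverging number of them per correlation area.

We use the model of Ref. [10] close to synchrony, on the grid $V=\{0,\dots,n-1\}^2$ with $N=n^2$ nodes and $N_e$ nearest-neighbor edges. The centered phases obey $\ddot\psi+\gamma\dot\psi+L\psi=\xi^c(t)$, where $L$ is the Laplacian of the couplings $B_e\ge0$. The inputs are white in time and have, before centering, the covariance $R_{xy}=e^{-|x-y|^2/2\sigma^2}$. Up to the factor $1/2\gamma$, the total phase variance [10] and the budget are

$$
\mathcal V(B)=\operatorname{tr}(L^\dagger R),\qquad \sum_e B_e^\alpha=N_e,\qquad 0<\alpha<1. \tag{1}
$$

Disconnected networks have $\mathcal V=\infty$. Let $\mathcal V_*$ be the global minimum and $\mathcal V_{\rm tree}$ the minimum over weighted spanning trees. A connected network with $k$ nonzero couplings has $k-N+1$ loops and loop density $f_\ell=(k-N+1)/N$. We set

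$$
\beta=\frac{2\alpha}{1+\alpha},\qquad \theta=2\beta-1=\frac{3\alpha-1}{1+\alpha},\qquad \kappa=\frac{2(1-3\alpha)}{3-\alpha}. \tag{2}
$$

All three theorems hold for $\sigma\ge\sigma_0$ and $n\ge n_0(\sigma)$. The positive constants $c,C,\sigma_0,\varepsilon_0$ and the function $n_0$ depend only on $\alpha$, and on $\theta'$ where it appears.

**Theorem 1.** *The relative loss from restricting the design to trees satisfies*

$$
\frac{\mathcal V_{\rm tree}}{\mathcal V_*}-1\quad
\begin{cases}
\le C\sigma^{-\kappa}, & \alpha<1/3,\\
\le C\log\log\sigma/\log\sigma, & \alpha=1/3,\\
\ge c, & \alpha>1/3.
\end{cases} \tag{3}
$$

The two exponents $\alpha=1/4$ and $\alpha=1/2$ simulated in Fig. 1(b) of Ref. [10] thus lie on opposite sides of the transition. Correlations make the optimum sparse on both sides, but in different ways.

**Theorem 2.** *Let $B$ be any global minimizer.*

*(a) If $\alpha<1/3$, then $f_\ell\le C\sigma^{-\kappa}$.*

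*(b) For $0<b\le1$, the fraction of edges with $B_e\ge b$ is at most $C(b^\alpha\sigma^\theta)^{-1/(1+\theta)}$ if $\alpha>1/3$, and at most $Cb^{-\alpha}\log\log\sigma/\log\sigma$ if $\alpha=1/3$.*

Consequently, for every $\alpha<1$, the density of loops formed by couplings above any fixed threshold vanishes as $\sigma\to\infty$. For $\alpha>1/3$, however, loops cannot be discarded for free.

**Theorem 3.** *Let $\alpha>1/3$ and $0<\theta'<\theta$. Let $f(\varepsilon)$ be the least loop density among networks with $\mathcal V\le(1+\varepsilon)\mathcal V_*$. For $0\le\varepsilon\le\varepsilon_0$,*

$$
\tfrac14\min\{\varepsilon^{-c},\sigma^{2\theta'}\}\le\sigma^2f(\varepsilon)\le C\varepsilon^{-2/\theta}. \tag{4}
$$

*In particular, every global minimizer has $f_\ell\ge\frac14\sigma^{2\theta'-2}$.*

At fixed tolerance, the required loop density is therefore of order $\sigma^{-2}$. Exact optima have many more loops. For $\alpha=1/2$ their loop density is at least $\sigma^{-4/3-o(1)}$, and the corresponding exponent tends to zero as $\alpha\to1$.

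The transition has a simple heuristic explanation. After eliminating the couplings, an edge with root-mean-square flux $J$ costs $J^\beta$. Suppose that an extra flux $J$ is passed between two adjacent trees through their tips. Existing branches are thinner than $J$ only within a distance of about $\sqrt J$ from the tips, so the new connection costs about $J^{\beta+1/2}$. Its cost per unit flux is $J^{\theta/2}$. Thin connections are therefore cheap exactly when $\theta>0$.

The proof (Supplemental Material) exploits this through a second flow that carries the same noise but is nearly uncorrelated with the local input everywhere. Small trees carry flux that is almost perfectly correlated with the local input, so the second flow passes through them at almost no first-order cost. For $\theta>0$, diverting a small fraction of the load to it improves any nearly optimal network that has too few loops.

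The value $\beta=1/2$ is the classical planar irrigability threshold of branched transport [12,13], and $\theta$ is the Hölder exponent of Santambrogio's landscape function [14]. In that theory the load is steady and optima are acyclic on both sides of the threshold. We use Xia's dyadic construction [12], a randomized form of Hanan's grid reduction [15], and a trace count in the spirit of Foster's theorem [16]. Our bounds on branch lengths are analogs, for noisy near-minimizers, of regularity results for optimal irrigation trees [14,17].

To conclude, long spatial correlations make trees asymptotically optimal on large square grids precisely when $\alpha\le1/3$. We have not treated temporal correlations, other lattices, or the limit $\sigma\to\infty$ at fixed $N$. We do not claim that the exponents $\kappa$ and $2\theta$ are sharp. For $\alpha\ge1/3$, it remains open whether $f_\ell\to0$ for exact optima when arbitrarily weak edges are counted.

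# Supplemental Material

Throughout, $\lesssim$ hides constants depending only on $\alpha$ and $\theta'$. The symbols $O(n)$, $o(N)$ and $o(1)$ refer to $n\to\infty$ with everything else fixed. Distances are in the maximum norm unless stated otherwise, and sums over scales run over powers of two.

## Flow formulation of the objective function

Represent the inputs by unit vectors $\xi_x$, $x\in\mathbb Z^2$, in a real Hilbert space with $\langle\xi_x,\xi_y\rangle=R_{xy}$. Write $\xi(A)=\sum_{x\in A}\xi_x$ and $\bar\xi=\xi(V)/N$. Then

$$
\langle\xi_x,\xi_y\rangle\ge0,\qquad |\xi_x-\xi_y|\lesssim\frac{\operatorname{dist}(x,y)}{\sigma},\qquad \Big|\sum_x c_x\xi_x\Big|\lesssim\min\{\|c\|_1,\sigma\|c\|_2\}. \tag{S1}
$$

The last bound holds because the row sums of $R$ are $\lesssim\sigma^2$. In particular, $|\bar\xi|\lesssim\sigma/n$.

A flow assigns a vector $F_e$ to each oriented edge and changes sign with the orientation. It is *admissible* if its net outflow is $\operatorname{div}F=\xi-\bar\xi$. Since $R$ is strictly positive definite, the support of an admissible flow is connected and spanning. Put $m_e=|F_e|$ and

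$$
E(F)=\sum_e m_e^\beta,\qquad E_*=\min_{F\text{ admissible}}E(F).
$$

By Thomson's principle in each coordinate, $\mathcal V(B)=\min_F\sum_e m_e^2/B_e$ over admissible flows supported in the network. For the minimizing flow, Hölder's inequality gives

$$
E(F)\le\mathcal V(B)^{\beta/2}N_e^{1-\beta/2},
$$

with equality exactly when $B_e\propto m_e^{2-\beta}$. Conversely, given $F$, this choice of $B$ gives the reverse inequality. As in Ref. [2], we conclude the following.

- Optimal networks are exactly those with $B_e^\alpha=N_em_e^\beta/E_*$ for a minimizer $F$ of $E$.
- A network with $\mathcal V\le(1+\varepsilon)\mathcal V_*$ supports an admissible flow with $E\le(1+\varepsilon)E_*$.
- An admissible flow yields a network with the same support and $\mathcal V/\mathcal V_*\le(E/E_*)^{2/\beta}$.

The cost $E$ is subadditive. By concavity, we also have

$$
|F_e+v|^\beta\le m_e^\beta+\beta m_e^{\beta-2}\langle F_e,v\rangle+\tfrac\beta2m_e^{\beta-2}|v|^2\qquad(m_e>0), \tag{S2}
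$$

$$
|F_e+v|^\beta\le m_e^\beta+\omega_e(v),\qquad \omega_e(v)=\min\{|v|^\beta,|v|m_e^{\beta-1}\}, \tag{S3}
$$

where $\omega_e(v)=|v|^\beta$ if $m_e=0$. The functional $\omega(G)=\sum_e\omega_e(G_e)$ is subadditive.

### The dyadic tree

Consider a rectangle with lower left corner at the origin. Let $\nu(k)$ be the exponent of 2 in $k$, with $\nu(0)=\infty$. Link each $x\ne0$ to its left neighbor if $\nu(x_2)>\nu(x_1)$, and to its lower neighbor otherwise. This defines a spanning tree. It joins the lower left corner of each dyadic square of side $r$ to that of its parent in at most $2r$ steps. Sending sources $\eta$ to the origin along this tree therefore costs at most

$$
2\sum_r r\sum_{Q\text{ dyadic of side }r}|\eta(Q)|^\beta, \tag{S4}
$$

where $r$ ranges up to the size of the rectangle.

If $\sum_{x\in V}|\eta_x|=O(n)$, Jensen's inequality bounds (S4) by $O(n^{2-\beta}\sum_{r\le n}r^\theta)=o(N)$. We call $F$ *nearly admissible* if $\sum_x|\operatorname{div}F(x)-\xi_x|=O(n)$. Correcting the divergence along the dyadic tree shows that such flows satisfy

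$$
E(F)\ge E_*-o(N). \tag{S5}
$$

## Scaling of the minimal cost

Let $S(\rho)=\sum_{r\le\rho}r^\theta$. This is of order $1$, $\log\rho$ and $\rho^\theta$ for $\theta<0$, $\theta=0$ and $\theta>0$, respectively. We show that

$$
E_*\asymp NS(\sigma). \tag{S6}
$$

The upper bound follows from (S4), since the centered input to a square of side $r$ has norm $\lesssim\min\{r^2,\sigma r\}$.

For the lower bound, take a power of two $\rho\in[2,\sigma/2]$. Let $\Gamma$ be the set of vertices with a coordinate divisible by $\rho$, and call the components of $V\setminus\Gamma$ cells. Let $e_\rho$ be the minimum of $\sum|a_e|^\beta$ over real flows on the edges meeting cells, subject to $\operatorname{div}a=1$ off $\Gamma$.

Identify $\Gamma$ to a point. The cost is concave along circulations until an edge flow vanishes, so a forest rooted in $\Gamma$ attains the minimum [1]. In this forest, $a_e$ counts the vertices upstream of $e$.

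In each cell, let $u$ be the input vector at one of its vertices. For admissible $F$, put $g_e=\langle F_e,u\rangle$ on the edges meeting that cell. For large $n$, we have $\operatorname{div}g\ge1-2\rho^2/\sigma^2\ge1/2$ off $\Gamma$. Decomposing $g$ into paths and cycles and discarding the excess gives

$$
E(F)\ge\sum_e|g_e|^\beta\ge(1-2\rho^2/\sigma^2)\,e_\rho. \tag{S7}
$$

Taking $\rho\asymp\sigma$, it remains to show $e_\rho\gtrsim NS(\rho)$. Clearly $e_\rho\gtrsim N$, which settles $\theta<0$. For $\theta>0$, combine $a_e\le\rho^2$ with $\sum_ea_e\ge\sum_x\operatorname{dist}(x,\Gamma)\gtrsim N\rho$.

For $\theta=0$, let $2^{-j}Ny_j$ be the number of edges with $4^j\le a_e<4^{j+1}$. Then $e_\rho\ge N\sum_jy_j$. Fix $k$ with $2^k\le\rho$. The union of $\Gamma$ and the edges with $a_e\ge4^k$ is connected, so its $2^k$-neighborhood has size

$$
\lesssim N\Big(2^k/\rho+\sum_{j\ge k}2^{k-j}y_j\Big).
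$$

If this neighborhood misses half of $V$, then half of the vertices drain through at least $2^k$ edges with $a_e<4^k$. This forces $\sum_{j<k}2^{j-k}y_j\gtrsim1$. In either case,

$$
2^k/\rho+\sum_j2^{-|j-k|}y_j\gtrsim1.
$$

Summing over $k$ gives $1+\sum_jy_j\gtrsim\log\rho$ and completes the proof of (S6).

## Optimal networks for $\alpha\le1/3$

### Nearly optimal trees

The path in the dyadic tree from any vertex of $\Gamma$ to the origin stays in $\Gamma$. Hence the restriction of that tree to $\Gamma$, together with the forest attaining $e_\rho$, is a spanning tree. Consider its unique admissible flow, with cost $E_{\rm tree}$. The forest edges contribute at most $(1+o(1))e_\rho$.

If $k$ vertices drain to the part of $\Gamma$ in a given square, their total input has norm $\lesssim\min\{k,\sigma\sqrt k\}$. For $r\le\rho$, only $\lesssim N/(r\rho)$ dyadic squares of side $r$ meet $\Gamma$. By Jensen's inequality, scale $r$ contributes to (S4) at most a constant times

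$$
Nr^\beta\rho^{\beta-1}\ \ (r\le\rho),\qquad Nr^\theta\ \ (\rho\le r\le\sigma),\qquad N\sigma^\beta r^{\beta-1}\ \ (r\ge\sigma).
$$

Let $F$ be a minimizer and $g$ its projection as above. Equations (S6) and (S7) give

$$
0\le E_{\rm tree}-E_*\le E_{\rm tree}-\sum_e|g_e|^\beta\lesssim N\Big(\frac{\rho^2}{\sigma^2}S(\sigma)+\sum_{\rho\le r\le\sigma}r^\theta\Big). \tag{S8}
$$

For $\theta<0$, choose $\rho\asymp\sigma^{2/(2-\theta)}$, which makes the right side $\lesssim N\sigma^{-\kappa}$. For $\theta=0$, choose $\rho\asymp\sigma/\sqrt{\log\sigma}$, which makes it $\lesssim N\log\log\sigma$. With (S6), this proves the first two cases of Theorem 1.

### Number of loops

Let $\theta<0$, and keep $F$ and $\rho$ as above. Note that $1/\rho\lesssim\sigma^{-\kappa}$. Call an edge meeting a cell *aligned* if $g_e^2>m_e^2/(2-\beta)$.

The aligned edges of one cell contain no cycle. Otherwise, adding a multiple of $u$ around that cycle would give $E$ the second derivative

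$$
\beta\sum_e m_e^{\beta-4}\big(m_e^2-(2-\beta)g_e^2\big)<0.
$$

Hence the aligned edges and the edges within $\Gamma$ together number at most $N+CN/\rho$. By (S8), all other edges have total cost $\lesssim N\sigma^{-\kappa}$.

Call an edge *faint* if $0<m_e<c_0$, where the constant $c_0\le1/16$ is fixed below. We have shown that at most $N+CN\sigma^{-\kappa}$ edges have $m_e\ge c_0$. It remains to count the faint edges.

Orient edges by the sign of $g$. Every vertex off $\Gamma$ has an outgoing edge that is not faint. Let $W$ consist of $\Gamma$ and all vertices with two or more such edges. The count above gives $|W|\lesssim N\sigma^{-\kappa}$.

Starting outside $W$, follow the unique outgoing edges that are not faint. At each step, $g$ increases by at least $1/2-3c_0\ge1/4$, so the path ends in $W$. With conductances $B_e=m_e^{2-\beta}$, its resistance is at most $C_1=\sum_{k\ge1}(k/4)^{\beta-2}$. This constant does not depend on $c_0$.

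For an edge in the support, let $\tau_e$ be $B_e$ times the effective resistance between its endpoints. We claim that $\tau_e\ge1-\alpha$. If $\tau_e<1$, remove the flux from $e$ and send it as an electrical flow through the remaining network, whose resistance is $\tau_e/[B_e(1-\tau_e)]$. The first variation of $E$ along this circulation vanishes. Applying (S2) to the edges other than $e$ therefore gives

$$
0\le m_e^\beta\Big(-1+\beta+\frac\beta2\,\frac{\tau_e}{1-\tau_e}\Big),
$$

which is the claim.

The numbers $\tau_e$ are the diagonal entries of the orthogonal projection onto $\{\sqrt B\,\nabla\phi:\phi\in\mathbb R^V\}$. Requiring $\phi|_W=0$ lowers the dimension by at most $|W|$. By the resistance bound, the projection onto this subspace has diagonal entries $\tau'_e\le4C_1B_e$.

Choose $c_0$ so that $\tau'_e\le(1-\alpha)/2$ on faint edges. Since $\tau'_e\le\tau_e$ and $\sum_e(\tau_e-\tau'_e)\le|W|$, there are at most $2|W|/(1-\alpha)$ faint edges. This proves Theorem 2(a).

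## Coarse-graining of optimal networks

Let $F$ be a minimizer, let $\rho\le\sigma$ be a power of two, and choose $U$ uniformly in $\{0,\dots,\rho-1\}^2$. Map each coordinate $x_i$ to the largest integer in $[0,x_i]$ congruent to $U_i$ modulo $\rho$, or to $0$ if there is none. With probability $1/\rho$, a given edge maps onto a coarse edge of length at most $\rho$. Otherwise it collapses to a point.

Push $F$ forward under this map. The fibers are rectangles, and we collect the inputs of each along its own dyadic tree, at total cost $\lesssim NS(\rho)$. The resulting flow $\tilde F$ is admissible. Each fiber tree contains the bottom row and left column of its fiber, so $\tilde F$ uses at most two further edges per fiber. It therefore has $\lesssim N/\rho^2$ loops.

Among the edges mapped onto a given coarse edge, call all but one of largest flux *secondary*. If $m_1$ is the largest flux, then $(\sum_i m_i)^\beta\le m_1^\beta+\beta\sum_{i>1}m_i^\beta$. Hence

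$$
E_*\le\mathbb E\,E(\tilde F)\le E_*-(1-\beta)\rho\,\mathbb E\sum_{e\text{ secondary}}m_e^\beta+CNS(\rho). \tag{S9}
$$

For $\theta>0$, some $\tilde F$ thus has relative excess cost $\lesssim(\rho/\sigma)^\theta$. Taking $\rho$ to be a small multiple of $\varepsilon^{1/\theta}\sigma$ proves the upper bound in Theorem 3. If that length is below one, the bound follows from $f_\ell\le1$.

Now suppose that $k$ edges have $B_e\ge b$ in the normalization (1). Each has $m_e^\beta\gtrsim b^\alpha S(\sigma)$. On average, at least $k/\rho-CN/\rho^2$ of them are secondary. Thus (S9) yields

$$
\frac kN\lesssim\frac1\rho+\frac{S(\rho)}{b^\alpha S(\sigma)}.
$$

For $\theta>0$, choose $\rho\asymp\max\{1,(b^\alpha\sigma^\theta)^{1/(1+\theta)}\}$. For $\theta=0$, choose $\rho\asymp\log\sigma$. This proves Theorem 2(b).

## Necessity of loops for $\alpha>1/3$

**Proposition.** *Let $0<\theta'<\theta$. There are $K,\delta_0>0$ with the following property. Suppose that $\sigma^{-\theta'}\le\delta\le\delta_0$, that $\rho=\delta\sigma$ is a power of two, and that $n$ is large. Then every admissible flow with $E(F)\le(1+\delta^K)E_*$ has more than $N/\rho^2$ loops.*

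Choosing $\delta$ between $\max\{\varepsilon^{1/K},\sigma^{-\theta'}\}$ and twice that value gives the lower bound in Theorem 3. That bound implies the last case of Theorem 1.

To prove the Proposition, set

$$
p=1+\frac2{\theta\theta'},\qquad q=\frac{6p}{1-\beta},\qquad K=1+2p+q,
$$

$$
J=\delta^{2/\theta'}\sigma^2,\qquad t=\frac J{\sigma\rho}=\delta^{2/\theta'-1},\qquad M=\delta^q\sigma^2.
$$

Here $t$ will be the diverted fraction of the load and $J$ the flux through a new connection. Let $s\ge1$ be the least power of two with $s\ge\delta^p\sigma$. Then

$$
1\le s\le\sqrt J\le\rho,\qquad s^\theta\lesssim t\rho^\theta\ \text{ if }s>1. \tag{S10}
$$

We write $A\preceq B$ for $A\le(\log1/\delta)^CB$. Assume, for a contradiction, that $F$ has the stated cost and that its support $H$ has at most $N/\rho^2$ loops.

### Decomposition of the network

Take a rooted spanning tree of $H$. Let $Z$ contain its root and the endpoints of all other edges of $H$. Working from the leaves, add each vertex whose remaining subtree has more than $\rho^2$ vertices, and cut that subtree off. Finally, close $Z$ under lowest common ancestors, which at most doubles its size.

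Then $|Z|\lesssim N/\rho^2$. Each component of $H-Z$, called a *piece*, is a tree with at most $\rho^2$ vertices and is joined to $Z$ by one or two edges. If there are two, the path from $Z$ to $Z$ through the piece is its *spine*. Edges of $H$ within $Z$ also count as spines.

Every other edge $e$ of $H$ is *pendant*. It cuts off a subset $A_e$ of a piece, and we orient it downstream, away from $A_e$.

Route an additional source $\bar\xi$ from every vertex of each piece to $Z$ within that piece. This changes each edge flow by $o(1)$ and the cost by $o(N)$. We keep the name $F$ for the resulting nearly admissible flow. Pendant edges now satisfy $F_e=\xi(A_e)$. By positivity in (S1), their fluxes are at least one and increase downstream.

A *segment* is a path along which $|F_e-v|\le|v|/4$ for some vector $v$. Its *weight* is $|v|$. Subtracting $v/2$ along a segment saves $\gtrsim|v|^\beta$ per edge and leaves flux at least $|v|/4$.

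On any spine or downstream path, the edges with $m_e\ge M/2$ are covered by at most $\Lambda_0=C\log(1/\delta)$ edge-disjoint segments. To see this, start at the first uncovered such edge, take its flow as $v_i$, and extend the segment as far as possible. Increments along the path are sums of inputs, so positivity gives

$$
\tfrac14|v_i|<|v_{i+1}-v_i|\le\rho^2,\qquad |v_j-v_i|^2\ge\tfrac1{16}\sum_{i\le l<j}|v_l|^2.
$$

Each dyadic range therefore contains a bounded number of the weights, and all weights but the last lie in $[M/2,4\rho^2]$.

Call an edge *thin* if $m_e<M$. Let $d(x)$ be the graph distance in $H$ from $x$ to the endpoints of non-thin edges, truncated at $s$. Let $X_0=\{x:d(x)=s\}$. Testing $\operatorname{div}F$ against $d(x)\xi_x$ gives

$$
s|X_0|\lesssim\sum_{e\text{ thin}}m_e+O(n)\lesssim M^{1-\beta}N\sigma^\theta=\delta^{6p}\sigma N.
$$

Let $X$ be the union of $X_0$ and all pieces containing at least $\delta s^2$ vertices of $X_0$. Then

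$$
|X|\lesssim\delta^{3p}N\le(s/\rho)^3N. \tag{S11}
$$

Vertices outside $X$ are called *regular*.

Call a vertex *improvable* if a circulation supported within distance $100\rho$ of it lowers $E$ by at least $\delta sM^\beta$. Improvements with disjoint supports add. By (S5) and (S6), the improvable vertices are therefore covered by

$$
\lesssim\frac{\delta^KN\sigma^\theta}{\delta sM^\beta}\le\frac{Ns}{\rho^3} \tag{S12}
$$

squares of side $\rho$.

An *$r$-channel* is a path of $r$ edges formed from at most $\Lambda_0$ segments with weights in $[M/2,\sigma^2]$. Every downstream path of $r$ non-thin edges is an $r$-channel.

**Lemma 1.** *Let $s\le r\le2\rho$. Within distance $20r$ of a vertex that is not improvable, there are $\preceq1$ edge-disjoint $r$-channels.*

*Proof.* Each channel contains a segment of length at least $r/\Lambda_0$. Suppose that $k$ of these segments have weights in $[m,2m)$, with $m\ge M/2$. Subtracting half of its vector from each saves $\gtrsim km^\beta r/\Lambda_0$.

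Restore the divergence at their endpoints along a local dyadic tree. Since $\theta>0$, (S4) bounds the cost by a constant times

$$
\sum_{r'\lesssim r}r'(r/r')^{2-2\beta}(km)^\beta\lesssim r(km)^\beta.
$$

If $k\ge C\Lambda_0^{1/(1-\beta)}$, the net saving exceeds $rm^\beta\ge\delta sM^\beta$, which is impossible. There are only $\preceq1$ dyadic ranges of weights. ∎

### The backbone

Define the *backbone* $T$ to consist of:

1. the set $Z$;
2. the improvable vertices and those within $100\rho$ of the boundary of $V$;
3. all squares of side $s$ in which fewer than half of the vertices are regular;
4. the endpoints of spine edges with $m_e\ge M/2$;
5. the final vertices of downstream paths consisting of $\rho$ non-thin edges.

**Lemma 2.** *For $s\le r\le\rho$, the backbone is covered by $\preceq N/(\rho r)$ squares of side $r$.*

*Proof.* The claim is clear for $Z$. By (S11) and (S12), items 2 and 3 are covered by $\lesssim Ns/\rho^3$ squares of side $\rho$, which suffices. We cover the non-improvable vertices in items 4 and 5 by $\preceq N/\rho^2$ paths of length at most $2\rho$.

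Item 4 is covered by $\preceq N/\rho^2$ edge-disjoint segments. Cut each into paths of length $\rho$ and a shorter remainder. By (S6), segments of weight above $\sigma^2$ have total length $\lesssim N/\sigma$. By Lemma 1, only $\preceq N/\rho^2$ of the other paths of length $\rho$ contain a non-improvable vertex.

For item 5, fix a square of side $\rho$. Among the defining paths that end at its non-improvable vertices, choose a maximal edge-disjoint family. By Lemma 1 it has $\preceq1$ members. Downstream paths coincide once they meet, so every vertex in question lies at most $2\rho$ steps downstream of the start of a member. ∎

### Branches away from the backbone

A spine vertex incident to a non-thin edge belongs to $T$. Indeed, if that edge is pendant and the vertex is not in $Z$, the two adjacent spine flows differ by at least $M$.

Now let $w$ be regular with $\operatorname{dist}(w,T)>s$. A path of fewer than $s$ thin edges joins $w$ to an endpoint $y$ of a non-thin edge. Since $y\notin T$, it lies on no spine, and its downstream edge is non-thin. Hence $w$ lies upstream of $y$. It follows that the downstream path from $w$ has fewer than $s$ thin edges and continues until it reaches $T$.

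We denote the first $2r$ edges of this path by $\gamma_w^r$ and call them a *stream*. A *jump* is a shortest lattice path between two vertices. It need not lie in $H$.

**Lemma 3.** *Let $s\le r\le2\rho$ and $\operatorname{dist}(x,T)>20r$. Let $w_0,\dots,w_k$ be regular vertices within distance $5r$ of $x$. One can select $\preceq1$ of the jumps $w_{i-1}\to w_i$ so that any two of the $w_i$ are joined by a route made of $\preceq1$ selected jumps and subpaths of the streams $\gamma_{w_i}^r$.*

*Proof.* The second half of each stream is an $r$-channel. Choose a maximal edge-disjoint family of these halves, and assign each $w_i$ to a member that its stream meets. By Lemma 1 there are $\preceq1$ classes. Two vertices in the same class are joined by three stream subpaths. Selecting the jump into the first vertex of each new class connects all classes. ∎

**Lemma 4.** *Suppose that a downstream path has $\lambda\le2\rho$ edges, has fluxes in $[m,2m)$ with $m\ge M$, and lies at distance more than $20\lambda$ from $T$. Then $\lambda\preceq s+\sqrt m$.*

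*Proof.* The path splits into a bounded number of segments. We may therefore assume that it is a single segment, with vector $v$ and $|v|\asymp m$, and that $\lambda\ge s$. For regular $w$ within distance $5\lambda$ of its start, let $z(w)$ be the sum of $m_e^{\beta-1}$ over $\gamma_w^\lambda$, omitting the first $2s$ edges. We first show that

$$
\sum_wz(w)\preceq\lambda^{2+\theta}. \tag{S13}
$$

Fix a power of two $h\in[2s,2\lambda)$, and consider those $w$ that lie in one square of side $h$. Their downstream edges numbered $h/2+1,\dots,h$ form channels. A maximal edge-disjoint family of these has $\preceq1$ members. Since paths coalesce, the edges numbered $h+1,\dots,2h$ from all these $w$ lie in a common set of $\preceq h$ edges.

If $n_e\le h^2$ of these vertices drain through $e$, then $m_e\gtrsim n_e$ by (S1). Their contribution to (S13) is therefore $\lesssim\sum_en_e^\beta\preceq h^{2+\theta}$. Summing over the $\lesssim(\lambda/h)^2$ squares and then over $h$ proves (S13).

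Let $\Lambda$ be a large fixed power of $\log(1/\delta)$. If $\lambda<\Lambda s$, we are done. Otherwise, join the ends of the segment by a chain of adjacent squares whose side is a multiple of $s$ in $[\lambda/\Lambda,2\lambda/\Lambda]$. At least half of each square is regular. By (S13), each contains a regular vertex $w_i$ with $z(w_i)\preceq\Lambda^2\lambda^\theta$.

Subtract $v/2$ from the segment, saving at least $cm^\beta\lambda$. Send this flux instead along the route of Lemma 3, with one extra jump at each end. The jumps and the initial $2s$ edges of the streams used have total length $\preceq\lambda/\Lambda$, with an implied exponent independent of $\Lambda$. For $\Lambda$ large enough, they cost at most half of the saving.

By (S3), the rest of the route costs $\preceq m\Lambda^2\lambda^\theta$. This remains true if the route uses the segment itself, because fluxes there fell by at most a factor of five. The segment is not improvable, so we must have $m^\beta\lambda\preceq m\lambda^\theta$. This is equivalent to $\lambda\preceq\sqrt m$. ∎

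Call a square of side $r\in[s,\rho]$ *free* if its distance from $T$ is at least $100r$. Let $w$ be a regular vertex in a free square. By Lemma 4, for each $A\ge s^2$ the stream $\gamma_w^r$ has $\preceq\sqrt A$ edges with $m_e\le A$. Summing over dyadic ranges of flux along this stream gives

$$
\#\{e:m_e\le J\}\preceq\sqrt J,\qquad \sum_{m_e\ge s^2}m_e^{\beta-1}\preceq r^\theta,\qquad \sum_{m_e>J}m_e^{\beta-2}\preceq J^{\beta-3/2}. \tag{S14}
$$

The stream also has $\preceq s$ edges with $m_e<s^2$, and none if $s=1$.

Finally, its flux is nearly parallel to the local input. For $e\in\gamma_w^r$ with $m_e>J$, there is a number $k_e$ such that

$$
|F_e-k_e\xi_w|\lesssim\delta m_e,\qquad 0\le k_e\lesssim m_e. \tag{S15}
$$

To prove this, let $k_e$ count the sources at most $2\rho$ steps upstream of $e$. Their inputs differ from $\xi_w$ by $\lesssim\delta$, and positivity gives $k_e\lesssim m_e$.

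By item 5 in the definition of $T$, any other source in $A_e$ starts with more than $\rho$ thin edges and hence belongs to $X_0$. The piece contains the regular vertex $w$, so there are fewer than $\delta s^2\le\delta m_e$ such sources. This proves (S15).

### Transport across the network

Shift the grid of squares of side $\rho$ by a uniformly random vector, and call the squares contained in $V$ *tiles*. Repeatedly divide into four every square that is not free and has side greater than $s$. The *terminal* squares are free or have side $s$. By Lemma 2, the number of squares of side $r$ that arise is $\preceq N/(\rho r)$.

We can fix the shift so that, for every dyadic $r\in[s,\rho]$,

$$
\#\{\text{terminal squares meeting the grid lines of spacing }r\}\preceq\frac N{\rho r}. \tag{S16}
$$

Indeed, squares of side at least $r$ already satisfy this count. A terminal square of side $r'<r$ lies within distance $Cr'$ of one of the $\preceq N/(\rho r')$ fixed squares from Lemma 2. Each of those lies within $Cr'$ of a grid line with probability $\lesssim r'/r$. There are $\preceq1$ scales, so Markov's inequality gives (S16).

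In each free terminal square, choose a regular vertex, called a *port*, in every block of side $s$. Order the ports so that consecutive blocks are adjacent, and apply Lemma 3. This selects $\preceq1$ jumps, each of length $\lesssim s$.

A path along the bottom or left side of a square of the subdivision consists of *steps*, each along one side of a terminal square. We *reroute* a step along a free square by jumping to a port within distance $\lesssim s$, following the route of Lemma 3, and jumping a distance $\lesssim s$ to the end of the step. Steps along other terminal squares have length $s$ and are kept. Each step then consists of $\preceq1$ stream subpaths and $\preceq s$ other edges.

### Improvement due to additional loops

We construct flows $G_1,G_2,G_3$ that together carry the sources $t\xi$. Corners always mean lower left corners.

*Collection within tiles.* The flow $G_1$ brings these sources to the corner of each tile in three stages.

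First, collect each block of side $s$ at its corner along a dyadic tree, and move its load to its port if it has one. This costs $\lesssim t^\beta s^\theta$ per vertex, and nothing if $s=1$.

Second, in each free terminal square of side $r$, send all port loads along the routes of Lemma 3 to the port of the corner block, and from there to the corner. By (S14), the streams contribute $\preceq t\rho^\theta+t^\beta s^\theta\mathbf 1_{s>1}$ per vertex to $\omega$. The jumps are shared by all ports and contribute $\preceq s(tr^2)^\beta$ per square.

Third, send the load of each square of side $r<\rho$ in the subdivision to its parent's corner along the rerouted dyadic path. By (S16), scale $r$ requires $\preceq N/(\rho r)$ steps. Each contributes $\preceq s(tr^2)^\beta+tr^{2+\theta}$.

Since $\theta>0$, the sums over $r$ are dominated by $r=\rho$. Using (S10) and $t\rho^2\le J$, we obtain

$$
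\omega(G_1)\preceq N\big(t\rho^\theta+\rho^{-2}J^{\beta+1/2}\big). \tag{S17}
$$

*A flow uncorrelated with the local input.* Extend the tiling to $\mathbb Z^2$, and let $\Xi_i$ be the total input to tile $i\in\mathbb Z^2$. With $\Delta$ the Laplacian of the lattice of tiles and $\mu=\delta t^2$, define

$$
\Phi=(\mu^2-\Delta)^{-1}\Xi,\qquad \Psi_{ij}=\Phi_i-\Phi_j,\qquad \zeta=\mu^2\Phi,
$$

where $i,j$ are adjacent. Then $\operatorname{div}\Psi=\Xi-\zeta$.

The kernel $\chi$ of $(\mu^2-\Delta)^{-1}$ is even and positive, with $\|\mu^2\chi\|_1=1$. Its Fourier representation gives $\|\nabla\chi\|_2^2\lesssim\log(1/\mu)$ and $\|\mu^2\chi\|_2\lesssim\mu$. By (S1), for every set $I$ of $k$ tiles,

$$
|t\Psi_{ij}|\preceq t\sigma\rho=J,\qquad |\zeta(I)|\lesssim\sigma\rho\min\{k\mu,\sqrt k\}. \tag{S18}
$$

The covariance $\langle\Phi_i,\Xi_j\rangle$ is an even function of $i-j$. Consequently,

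$$
\langle\Psi_{ij},\Xi_i+\Xi_j\rangle=0.
$$

If $w$ lies in either tile, $\xi_w$ differs from $(\Xi_i+\Xi_j)/2\rho^2$ by $\lesssim\delta$. For a port $w$, (S15) therefore shows that every edge of its stream with $m_e>J$ satisfies

$$
|\langle F_e,t\Psi_{ij}\rangle|\preceq\delta Jm_e. \tag{S19}
$$

Let $G_2$ carry $t\Psi_{ij}$ between the corners of adjacent tiles in $V$ along rerouted paths. By (S16), this takes $\preceq N/\rho^2$ steps. Write $G_2=G_2'+G_2''$, where $G_2'$ collects the contributions along stream edges with $m_e>J$.

A stream stays within distance $2r$ of its square of side $r$, and there are $\preceq1$ sizes. Each edge therefore receives $\preceq1$ contributions to $G_2'$. Equations (S14), (S18) and (S19) now give

$$
\sum_em_e^{\beta-2}|\langle F_e,G'_{2,e}\rangle|\preceq\frac N{\rho^2}\,\delta J\rho^\theta=Nt\rho^\theta, \tag{S20}
$$

$$
\omega(G_2'')+\sum_em_e^{\beta-2}|G'_{2,e}|^2\preceq\frac N{\rho^2}\,J^{\beta+1/2}. \tag{S21}
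$$

*The remaining long waves.* Let $G_3$ carry the sources $t\zeta_i$ from the tile corners to the origin along the dyadic tree of $V$. By (S4) and (S18),

$$
E(G_3)\lesssim\frac N\rho(t\sigma\rho)^\beta\sum_{k=1,2,4,\dots}\frac{\min\{k^2\mu,k\}^\beta}{k}
\lesssim\frac N\rho(t\sigma\rho)^\beta\mu^{1-\beta}=Nt^{2-\beta}\sigma^\theta. \tag{S22}
$$

*Comparison.* The flow

$$
\hat F=(1-t)F+G_1+G_2+G_3
$$

is nearly admissible. The only new errors in its divergence occur near the boundary and at the origin, and their total size is $O(n)$.

For $m_e>0$ and any vectors $v,v'$, we have

$$
|F_e+v+v'|^\beta\le m_e^\beta+\beta m_e^{\beta-2}\langle F_e,v\rangle+Cm_e^{\beta-2}|v|^2+C\omega_e(v'). \tag{S23}
$$

If $|v|\le m_e/2$, this follows from (S3) at $F_e+v$ and then (S2). Otherwise, use subadditivity, (S2), and $|v'|^\beta\le\omega_e(v')+4m_e^{\beta-2}|v|^2$.

Apply (S23) with $v=(-tF+G_2')_e$ and $v'=(G_1+G_2''+G_3)_e$. On edges with $m_e=0$, we have $v=0$ and the cost is $\omega_e(v')$. Inserting (S6), (S17) and (S20)–(S22) yields

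$$
\frac{E(\hat F)-E(F)}{Nt\sigma^\theta}\le-c+(\log1/\delta)^C\Big(t+\delta^\theta+\delta^{\theta/\theta'-1}+t^{1-\beta}\Big).
$$

Here we used $\rho^{-2}J^{\beta+1/2}=t\sigma^\theta\delta^{\theta/\theta'-1}$. Every term in the bracket is a positive power of $\delta$. For small $\delta_0$, it follows that

$$
E(\hat F)\le E_*+\big(C\delta^K-\tfrac c2t\big)N\sigma^\theta+o(N).
$$

Since $\delta^K\le\delta t$, this contradicts (S5) for small $\delta_0$ and large $n$. The Proposition follows, and with it the remaining parts of Theorems 1 and 3. ∎
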